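# A short proof of the performance bounds for bandit-based multi-agent search

Claude

*Autonomous unpublished manuscript*

**Abstract:** Thaker, Di Cairano, and Vinod (2023) stated bounds on the termination time, priority labeling time, and economic cost of a randomized multi-agent search, and sketched a proof. We give a short, complete proof. One counting inequality yields both time bounds for every team size, and Hoeffding's maximal inequality is the only concentration result we import. The additive margin in the priority labeling bound improves by a factor equal to the number of cells. The published cost bound is false for some parameters when its constants are read as universal. We prove it with two explicit corrections, show that both are needed in some form, and give a parameter range in which it holds as printed.

*Keywords:* Multi-armed bandits, Multi-agent search, List scheduling, Finite-time guarantees

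## 1. INTRODUCTION

A team of robots with unreliable sensors must observe a location many times before deciding whether it contains a target. The team should finish quickly, find the targets early, and travel little. *Label-then-move search* keeps each agent in place until its cell is decided, which saves travel but can delay discoveries. Search based on thresholding bandits (Locatelli et al., 2016) chooses cells from the data, at the price of more movement.

Thaker et al. (2023) choose between these strategies by tossing a biased coin in each round. Their Theorem 1 bounds all three performance measures, and their sketch is the only earlier argument we know for the whole theorem. It imports a confidence bound and a per-cell sample bound from (Jun et al., 2016). It bounds the termination time through a worst-case description of the last cells to be labeled. For the priority labeling time, it divides a single agent's samples into three classes, inserts a margin for the switching without deriving it, and leaves the passage to several agents to an analogy. Lin et al. (2025) give a termination bound of the same shape for a related algorithm without the coin.

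In this paper, we *fix one cell and count the rounds in which it waits*. Each such round spends a sample from every agent on other cells. This treats all team sizes at once and needs no analysis of the last cells. We then observe that label-then-move relocates the team only after a new label. This gives both the switching margin and the travel bound.

The tools are classical. The waiting argument is Graham's (1966) analysis of list scheduling. The comparison of optimistic scores is standard (Auer et al., 2002), and Kano et al. (2019) use such scores to find good arms early with one agent. Our confidence bound uses the usual geometric blocking; see (Jamieson et al., 2014; Jun et al., 2016) for bounds of this type. A refinement for square grids adapts the covering method of Tassiulas (1997). The per-cell sample budgets and the division of travel cost by coin outcome come from (Thaker et al., 2023).

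This paper contributes: 1) a self-contained proof of both time bounds, with a smaller switching margin, and 2) a proof of the cost bound in corrected form, with counterexamples to its literal reading.

## 2. PROBLEM FORMULATION

*Search model:* Let $\mathcal G$ be a set of $n\ge2$ cells, searched by $d\le n$ agents. The $s$-th sample of cell $i$ is a Bernoulli variable $X_{i,s}$ with unknown mean $\mu_i$. These variables are independent, and we regard the whole table $X=(X_{i,s})$ as drawn in advance (Lattimore and Szepesvári, 2020). A *configuration* is a $d$-tuple of distinct cells. The team starts in configuration $\mathbf a_0$ and occupies $\mathbf a_t$ in round $t$.

*Desired outcome:* Fix $\theta,\delta\in(0,1)$ and a tolerance $\epsilon\in(0,1]$. Write $\mathcal S_x=\{i:\mu_i\ge x\}$ and $\mathcal S=\mathcal S_{\theta+\epsilon}$. The search labels every cell as kept or rejected. Let $T$ be its last round, and let $\mathcal K(t)$ be the set kept by the end of round $t$, with $\mathcal K(t)=\mathcal K(T)$ for $t>T$. The outcome is *correct* if
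$$\mathcal S\subseteq\mathcal K(T)\subseteq\mathcal S_{\theta-\epsilon}.$$

*Performance metrics:* The priority labeling time and the economic cost are
$$L=\inf\{t\ge0:\mathbb P[\mathcal S\not\subseteq\mathcal K(t)]\le\delta\},\qquad E=\sum_{t=1}^{T}\big(\ell(\mathbf a_t,\mathbf a_{t-1})+\beta d\big).$$
Here $\ell$ is any metric on $\mathcal G^d$ and $\beta>0$ is the sensing cost. Let $M=\max\ell$. We write $\bar E=\mathbb E[E\mid X]$ for the cost averaged over the algorithm's coin tosses.

**Problem 1.** Bound $T$, $L$, and the cost of the algorithm of Thaker et al. (2023) by an elementary, self-contained argument.

## 3. PROPOSED APPROACH

We recall the algorithm and isolate two properties that drive the proof. Logarithms are natural unless a base is shown. Let $\hat\mu_{i,s}$ be the mean of the first $s$ samples of cell $i$, and let
$$u(s)=\sqrt{\frac2s\log\frac{12n\,(\log_2(2s))^2}{\delta}}.$$
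This is the radius (6c) of (Thaker et al., 2023). A cell with $s\ge1$ samples has *score* $\hat\mu_{i,s}+u(s)$, and a cell with no samples has score $\infty$. When $v$ cells are unlabeled, a configuration is *admissible* if it contains $\min\{d,v\}$ of them.

**Algorithm 1** (Thaker et al., 2023). Fix $\alpha\in(0,1)$. While some cell is unlabeled, perform the next round $t$ as follows.

1. Toss an independent coin that shows heads with probability $\alpha$.
2. On heads, choose an admissible $\mathbf a_t$ containing the unlabeled cells of highest score. On tails, choose an admissible $\mathbf a_t$ minimizing $\ell(\mathbf a_t,\mathbf a_{t-1})$.
3. Sample each unlabeled cell of $\mathbf a_t$ once.
4. For each such cell $i$, now with $s$ samples, keep it if $\hat\mu_{i,s}-u(s)\ge\theta-\epsilon$ and reject it if $\hat\mu_{i,s}+u(s)\le\theta+\epsilon$.

A cell may receive both labels, and ties may be broken by any fixed rule. As in the text of (Thaker et al., 2023), labels are permanent and only unlabeled cells compete for samples. Admissibility spells out what happens when fewer than $d$ unlabeled cells remain: all are sampled, and the spare agents collect no data.

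The two properties are as follows.

**(P1)** *A round that omits an unlabeled cell samples $d$ other cells.* This is immediate from admissibility.

**(P2)** *On tails, $\mathbf a_t=\mathbf a_{t-1}$ unless round $t-1$ labeled a cell.* Indeed, without a new label $\mathbf a_{t-1}$ is admissible, and it is the only configuration at distance zero. This includes $t=1$.

We also need two facts about the radius. Put $\log_+z=\max\{1,\log z\}$, and define the nonincreasing function
$$\psi(x)=\frac1{x^2}\log_+\!\Big(\frac n\delta\log_+\frac{n}{x^4\delta}\Big),\qquad\psi(0)=\infty.$$

**Proposition 1.** (Confidence radius).

(a) The event $\mathcal A=\{|\hat\mu_{i,s}-\mu_i|<u(s)\text{ for all }i\in\mathcal G,\ s\ge1\}$ has probability at least $1-\delta/2$.

(b) If $x>0$ and $s\ge128\,\psi(x)$ is an integer, then $2u(s)<x$.

Appendix A contains the proof.

## 4. PERFORMANCE ANALYSIS

For each cell $i$, define
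$$\Delta_i=|\mu_i-\theta|+\epsilon,\qquad\Omega_i=\min_{j\in\mathcal S}|\mu_j-\mu_i|,\qquad\phi_i=\psi(\Delta_i),\qquad\gamma_i=\psi(\Omega_i).$$
These are the parameters of (Thaker et al., 2023). Truncating the logarithms keeps them defined and positive, and changes nothing when $n/\delta\ge44$. If $\mathcal S=\emptyset$, then $L=0$ and $\Omega_i,\gamma_i$ are not needed. Set
$$f_i=\lceil128\phi_i\rceil,\qquad g_i=\lceil128\gamma_i\rceil,\qquad q=\frac{4(1-\alpha)n}{\alpha\delta}.$$
Since $\psi\ge1/4$ on $[0,2]$, we have $f_i\le132\phi_i$ and $g_i\le132\gamma_i$. Note that $g_i=\infty$ for $i\in\mathcal S$.

Let $\mathcal D_\Delta$ consist of a cell with the smallest $\Delta_i$ and $d-1$ other cells with the largest $\Delta_i$. Let $\mathcal D_\Omega$ be any set of $d$ cells with $\max_{\mathcal D_\Omega}f_i\ge\max_{\mathcal S}f_i$. Thaker et al. (2023) describe their $\mathcal D_\Omega$ only as depending on $\Delta_i$, $\Omega_i$, and $\alpha$. One valid choice of that kind is the $d$ cells with the largest $\min\{g_i+q,f_i\}$.

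**Theorem 1.** (Bounds for Algorithm 1).

(1) With probability at least $1-\delta$, the outcome is correct and
$$T\le B:=2\max_{i\in\mathcal D_\Delta}f_i+\frac1d\sum_{i\notin\mathcal D_\Delta}f_i.\tag{1}$$

(2) If $\mathcal S\ne\emptyset$, then
$$L\le2\max_{i\in\mathcal D_\Omega}f_i+\frac1d\sum_{i\in\mathcal S\setminus\mathcal D_\Omega}f_i+\frac1d\sum_{i\notin\mathcal S\cup\mathcal D_\Omega}\min\{g_i+q,\,f_i\}.\tag{2}$$

(3) Let $\Lambda=M(n-1)$. With probability at least $1-\delta$,
$$\bar E\le\Lambda+(M\alpha+\beta d)B,\tag{3}$$
$$E\le\Lambda+(2M\alpha+\beta d)B+M\log(2/\delta).\tag{4}$$

Appendix B contains the proof. We now compare the statement with the published one.

*Time bounds:* Inequality (1) is bound (10) of (Thaker et al., 2023) with explicit constants. Inequality (2) implies their bound (11), which has the margin $nq$ in place of $q$.

*Cost bound:* In our notation, their bound (12) reads
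$$E\le O(n-1)+O\big((M\alpha+\beta)dB\big).\tag{5}$$
Their derivation, through their (B.1), estimates the *expected* movement cost. Inequality (3) proves (5) for this averaged cost, with the first constant depending on $\ell$. Inequality (4) proves it for the realized cost, with one additional term. Section 5 shows that neither the dependence on $\ell$ nor the additional term can simply be dropped.

Both corrections disappear when $\alpha$ is not too small. Since $dB\ge\sum_if_i\ge32\,n\log_+(n/\delta)$, both $\Lambda$ and $M\log(2/\delta)$ are at most $(M\alpha+\beta)dB$ whenever
$$\alpha+\frac\beta M\ \ge\ \frac1{\min\{n,\log_+(n/\delta)\}}.\tag{6}$$
Under (6), inequality (4) therefore gives (5) as printed, with universal constants. This covers the setting $\alpha=0.2$, $n=100$, $\delta=10^{-3}$ recommended in the experiments of (Thaker et al., 2023).

For the geometry of those experiments, the first term can also be made independent of the diameter $M$.

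**Proposition 2.** (Square grids). If $\mathcal G$ is a square grid with unit spacing and $\ell$ is the sum of the agents' Manhattan distances, then (3) and (4) hold with $\Lambda=8\sqrt d\,n$.

Appendix C proves this refinement, which is not needed for Theorem 1.

## 5. EXAMPLES

The following examples show that (5) cannot hold with universal constants for all parameters.

*The first constant depends on the metric:* Take $d=1$ and let distinct cells be at distance $M$. Every cell must be visited, so every run costs at least $M(n-1)$. Set $\alpha=1/M$ and $\beta=1$, and let $M\to\infty$. The right side of (5) stays bounded, while $E$ and $\bar E$ do not.

*The realized cost needs an additional term:* Take $n=2$, $d=1$, $M=1$, $\mu_1=\mu_2=1$, $\theta=1/2$, and $\epsilon=1/4$. Let $\delta=e^{-\lambda}$ and $\alpha=\beta=1/\lambda$, with $\lambda\to\infty$. Then $B=O(\lambda)$, so the right side of (5) stays bounded.

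No cell is labeled in the first $\lambda$ rounds, because $u(s)>1$ for $s\le\lambda$. The radius is strictly decreasing: writing $u(s)^2=2h(s)/s$, we have $sh'(s)=2/\log(2s)<3<h(s)$. In these rounds, heads therefore sends the agent to a cell with the fewest samples.

Fix an integer $k$ and take $\lambda\ge2k$. If the first $2k$ tosses are heads, the agent moves in rounds $2,4,\dots,2k$. Hence $\mathbb P[E\ge k]\ge\lambda^{-2k}>\delta$ for large $\lambda$. Since $k$ is arbitrary, no constant bounds $E$ with probability $1-\delta$.

## 6. CONCLUSION & FUTURE WORK

Given the confidence radius, the guarantees for Algorithm 1 rest on two facts. A cell waits only while the whole team samples other cells, and tails moves the team only after a new label. These facts give both published time bounds, a smaller switching margin, and a corrected cost bound. We have not determined the optimal margin in (2) or the optimal additional term in (4).

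## Appendix A. PROOF FOR PROPOSITION 1

(a) We use Hoeffding's maximal inequality (Hoeffding, 1963, Section 2). For independent $Y_1,\dots,Y_m\in[0,1]$ and $z>0$,
$$\mathbb P\Big[\max_{s\le m}\Big|\sum_{r\le s}(Y_r-\mathbb EY_r)\Big|\ge z\Big]\le2e^{-2z^2/m}.$$
For $k\ge1$ and $2^{k-1}\le s<2^k$, we have $(s\,u(s))^2\ge2^k\log(12nk^2/\delta)$. Taking $m=2^k$, a given cell violates its confidence bound somewhere in this range with probability at most $2(\delta/(12nk^2))^2\le\delta/(6nk^2)$. The sum over all cells and all $k$ is at most $\pi^2\delta/36<\delta/2$.

(b) Put $A=\log_+(n/(x^4\delta))$, $b=\log_+(nA/\delta)$, and $y=sx^2$. Then $y\ge128b\ge128$, and
$$\log_2(2s)=\log_2(2y)+\log_2(x^{-2})\le y+A\le2yA.$$
The argument of the logarithm in $u(s)$ is thus at most $(7y\cdot nA/\delta)^2$. Since $\log(7y)/y$ decreases for $y\ge128$,
$$\frac{4u(s)^2}{x^2}\le\frac{16(\log(7y)+b)}{y}\le\frac{\log896+1}{8}<1.\qquad\blacksquare$$

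## Appendix B. PROOF FOR THEOREM 1

Fix a table $X\in\mathcal A$. All probabilities and expectations below are over the coin tosses. By Proposition 1(a), it suffices to prove each claim with failure probability at most $\delta/2$.

*Facts about a single cell:*

(i) *Labels are correct.* A kept cell has $\mu_i>\hat\mu_{i,s}-u(s)\ge\theta-\epsilon$. Likewise, a rejected cell has $\mu_i<\theta+\epsilon$.

(ii) *Cell $i$ is sampled at most $f_i$ times.* At $s=f_i$, Proposition 1(b) gives $2u(s)<\Delta_i$. If $\mu_i\ge\theta$, then $\hat\mu_{i,s}-u(s)>\mu_i-\Delta_i=\theta-\epsilon$, so $i$ is kept. If $\mu_i<\theta$, it is rejected by symmetry.

(iii) *A cell $i$ with at least $g_i$ samples scores strictly below every $j\in\mathcal S$.* Here $g_i<\infty$, so $i\notin\mathcal S$. Its score is below $\mu_i+2u(s)<\mu_i+\Omega_i\le\mu_j$, while the score of $j$ exceeds $\mu_j$.

*The counting inequality:* Let $\tau_j$ be the round in which cell $j$ is labeled, with $\tau_j=\infty$ if there is none. Let $w_{ij}$ count the rounds $t\le\tau_j$ that sample $i$ but not $j$. By (P1), every round up to $\tau_j$ samples either $j$ or $d$ other cells. By (ii), for any set $\mathcal D$ of $d$ cells with $\max_{\mathcal D}f_i\ge f_j$,
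$$\tau_j\ \le\ f_j+\frac1d\sum_{i\in\mathcal G}w_{ij}\ \le\ 2\max_{i\in\mathcal D}f_i+\frac1d\sum_{i\notin\mathcal D}w_{ij}.\tag{B.1}$$

*Bounding $T$:* Apply (B.1) to every $j$, with $\mathcal D=\mathcal D_\Delta$ and $w_{ij}\le f_i$. This gives $T\le B$ for every sequence of tosses. Correctness follows from (i).

*Bounding $L$:* Cut the run after each round in which some cell $i$ is labeled or receives its $g_i$-th sample. There are at most $2n$ cuts, the last at $T$, so they produce at most $2n$ *phases*. Call a round *stale* if it belongs to the initial run of tails in its phase, and let $W$ be the number of stale rounds.

Whether a phase starts in round $t$ is determined before toss $t$. Each phase therefore contributes at most $\sum_{k\ge1}(1-\alpha)^k=(1-\alpha)/\alpha$ stale rounds in expectation. Thus $\mathbb EW\le2n(1-\alpha)/\alpha$, and Markov's inequality gives $\mathbb P[W>q]\le\delta/2$.

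Let $j\in\mathcal S$. Suppose that a non-stale round $t\le\tau_j$ samples a cell $i$ that already has at least $g_i$ samples. Let $t'\le t$ be the latest heads round in the same phase. By (P2), $\mathbf a_{t'}=\mathbf a_t$. No cut separates $t'$ from $t$, so $i$ had at least $g_i$ samples before round $t'$. By (iii), that round could not select $i$ without selecting $j$. Hence round $t$ also samples $j$.

Every round counted by $w_{ij}$ therefore either takes one of the first $g_i$ samples of $i$ or is stale. On the event $W\le q$,
$$w_{ij}\le\min\{g_i+q,\,f_i\}\qquad\text{for all }i\in\mathcal G,\ j\in\mathcal S.$$
Now (B.1) with $\mathcal D=\mathcal D_\Omega$ bounds $\max_{j\in\mathcal S}\tau_j$ by the right side of (2). By (i), all these cells are kept, which proves (2).

*Bounding the cost:* By (P2), a tails round has positive movement cost only if the preceding round labeled a cell. There are at most $n-1$ such rounds, so movement on tails costs at most $\Lambda$. Let $H$ be the number of heads in the first $\lfloor B\rfloor$ tosses, continuing to toss after termination if necessary. Since $T\le B$,
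$$E\le\Lambda+MH+\beta dB.$$
The bound $\mathbb EH\le\alpha B$ gives (3). Also $\mathbb Ee^H\le(1+(e-1)\alpha)^B\le e^{2\alpha B}$, so Markov's inequality gives $\mathbb P[H>2\alpha B+\log(2/\delta)]\le\delta/2$. This proves (4). $\blacksquare$

## Appendix C. PROOF FOR PROPOSITION 2

It suffices to bound the total movement on tails by $8\sqrt d\,n$. In each tails round, consider the following hypothetical reassignment. Process one at a time the agents whose cells were labeled in the preceding round, and send each to a nearest unoccupied unlabeled cell, if one exists. The resulting configuration is admissible, so the actual move costs no more than this reassignment.

Let $r_x$ be the length of the hypothetical move out of cell $x$, or zero if there is none. Each cell is labeled once, so the total movement on tails is at most $\sum_xr_x$.

A set $Q$ of diameter less than $r$ contains at most $d$ cells with $r_x\ge r$. To see this, consider the moment just before the first hypothetical move of length at least $r$ out of $Q$. Every unlabeled cell of $Q$ is occupied, since otherwise that move would be shorter. Each $x\in Q$ with $r_x\ge r$ is at that moment either unlabeled or holds an agent waiting to be processed. All such cells are therefore occupied, and there are only $d$ agents.

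For an integer $1\le r\le2\sqrt n$, blocks of side $\lceil r/2\rceil$ have diameter less than $r$. At most $(2\sqrt n/r+1)^2\le16n/r^2$ such blocks cover the grid. No move is longer than $2\sqrt n$, so
$$\sum_xr_x=\sum_{r\ge1}|\{x:r_x\ge r\}|\le\int_0^\infty\min\Big\{n,\frac{16dn}{r^2}\Big\}\,\mathrm dr=8\sqrt d\,n.\qquad\blacksquare$$
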